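# Superlinear Width Is Necessary for Averaged Stochastic Gradient Descent under Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nitanda and Suzuki proved that averaged stochastic gradient descent on a two-layer network attains the minimax rate of its neural tangent kernel (NTK) from $T$ examples, once the width exceeds a threshold exponential in $T$. We study how far this threshold can be lowered. For every sufficiently large eigenvalue decay exponent $\beta$, we construct an example satisfying their assumptions in which the least threshold has order exactly $T^{(5\beta-4)/(4\beta+4)}$, even after the learning rate and the regularization parameter are optimized. The exponent tends to $5/4$, whereas a sublinear width is known to suffice for full-batch gradient descent. The obstruction is the averaging of parameters. Label noise moves the neurons slowly, and the network at the averaged parameters acquires a bias that we compute to leading order. Averaging the predictions along the same trajectory removes this bias. The exponent $5/4$ also arises for the swish activation.

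## 1 Introduction

Gradient methods for a very wide network behave like kernel methods with the NTK (Jacot et al., 2018). Nitanda & Suzuki (2021) turned this principle into an optimal statistical guarantee. They run one pass of stochastic gradient descent (SGD) with a constant learning rate and return the network whose parameters are the average of all iterates. For a target of regularity $r\in[1/2,1]$ and eigenvalues of order $j^{-\beta}$, its squared error is $O(T^{-2r\beta/(2r\beta+1)})$, the minimax rate of Caponnetto & De Vito (2007). The guarantee holds for every width $M\ge M_0$, where $M_0$ grows exponentially with $T$.

Later work obtained smaller widths for related algorithms. For the same network, Nguyen & Mücke (2023) showed that full-batch gradient descent needs only width $T^{2r\beta/(2r\beta+1)}$, up to logarithms. Cao et al. (2024) obtained the capacity-independent rate for the last iterate of online SGD at width $T^{3+1/(2r+1)}$. Zhou et al. (2026) treated multi-pass SGD on smooth deep networks at width $T^{(2r+5)\beta/(2r\beta+1)}$. For random feature ridge regression, the required number of features is sublinear (Rudi & Rosasco, 2017), and Defilippis et al. (2024) found its exact order under a concentration assumption.

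**Motivation.** None of these results excludes a sublinear $M_0$, and the results for gradient descent and random features suggest one. We therefore ask:

> *Does averaged SGD need more neurons than examples to be guaranteed the optimal rate, and if so, how many?*

We show that it does when the eigenvalues decay fast, and we find the exact order on a family of examples.

### 1.1 Contributions

- We compute the leading difference between the network at the averaged parameters and averaged kernel SGD (Theorem 1). Without regularization, it is a deterministic function of size $(T/M)^2$.
- With the hyperparameters of Nitanda & Suzuki, the critical width is $T^\mu$ with $\mu=\frac{(3-r)\beta-1}{4r\beta+2}$ (Corollary 1). This is superlinear when $(3-5r)\beta>3$.
- For $r=1/2$ and large $\beta$, the best choice of hyperparameters lowers the threshold only to $T^{(5\beta-4)/(4\beta+4)}$ (Corollary 2). The upper and lower bounds match up to constants.
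- For swish networks of width $T^m$ with $1<m<5/4$, unregularized averaged SGD learns even a constant at the rate $T^{4-4m}$. The averaged predictions achieve $T^{-1+o(1)}$ (Corollary 3).

We know of no earlier superlinear lower bound on the width in this setting.

### 1.2 Technical Challenge

The mechanism can be explained heuristically with a linear activation and a constant target. The output is essentially a product $a_t\theta_t$, where $a_t$ is the common size of the output weights and $\theta_t$ is the gap between the biases of paired neurons. Label noise shrinks $a_t$ by order $1/M$ per step, and training enlarges $\theta_t$ to keep the product on target. The product of the two time averages then overshoots by the relative variance of $a_t$, which has order $(T/M)^2$. This exceeds the statistical error $T^{-1/2}$ when $M\ll T^{5/4}$.

**Proposition 1 (Informal).** *Without regularization, and for $M$ polynomially larger than $T$,*
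$$\text{averaged network}\;\approx\;\text{averaged kernel SGD}+\frac{\chi^2T^2}{12M^2}\,\mathcal A g,$$
*where $g$ is the target, $\chi$ is proportional to the noise variance, and $\mathcal A$ is an explicit linear operator.*

A proof has to resolve a second-order term in $T/M$ while the iterates fluctuate at order one. The NTK has no spectral gap, so some fluctuations never mix during training. We handle this through the signed measure that drives all the neurons. Its quadratic sums satisfy an approximate Lyapunov equation, which we solve without a mixing assumption. Cubic sums also affect the leading term, and we evaluate them by restarting a pure-noise process on short blocks.

### 1.3 Additional Related Work

Label noise is known to push SGD toward parameters with smaller gradient norm (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022), and Zhang et al. (2026) showed that it drives two-layer linear networks out of the lazy regime. The drift we use is this effect; our concern is its cost under averaging. Izmailov et al. (2018) observed that averaging weights and averaging predictions differ at second order in the spread of the iterates. Our bias comes from a transient, unlike the stationary bias of constant learning rates studied by Dieuleveut et al. (2020). Finite-width corrections to gradient flow were computed by Dyer & Gur-Ari (2020). That iterated sums of a mean-reverting signal produce a drift is familiar from rough path theory (Friz et al., 2015).

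## 2 Preliminary

Examples $(x_t,y_t)$ are i.i.d., $\rho_X$ is the law of the input, and $g(x)=\mathbb E[y\mid x]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\rho_X)$. A bar, $\mathrm{avg}$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to a time $t$ that is uniform on $\{0,\dots,T\}$.

**Two-layer neural networks.** For $w=(a,b,c)\in\mathbb R^{d+2}$, let $h(w,x)=a\sigma(b^\top x+\gamma c)$ and
$$g_\Theta(x)=M^{-1/2}\sum_{i=1}^M h(w_i,x).\tag{1}$$
The width $M=2n$ is even. Neurons $i$ and $n+i$ start at $(1,b_i,0)$ and $(-1,b_i,0)$, where $b_1,\dots,b_n$ are independent and uniform on $\mathbb S^{d-1}$. Put $w_b=(1,b,0)$.

**Averaged stochastic gradient descent.** The iterates are
$$\Theta_{t+1}=\Theta_t-\eta\,(g_{\Theta_t}(x_t)-y_t)\nabla_\Theta g_{\Theta_t}(x_t)-\eta\lambda(\Theta_t-\Theta_0).\tag{2}$$
We call $\eta>0$ and $\lambda\ge0$ *admissible* if $4(6+\lambda)\eta\le1$. Algorithm 1 of Nitanda & Suzuki returns $g_{\bar\Theta}$. We also write $f_t=g_{\Theta_t}$, so that $\bar f$ is the averaged prediction.

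**Neural tangent kernel.** Let $F(w)=\nabla_wh(w,\cdot)$, with $w$-derivatives $F'$ and $F''$. The NTK is $k(x,x')=\mathbb E_b[F(w_b)(x)\cdot F(w_b)(x')]$. Its RKHS is $\mathcal H$, and its integral operator $\Sigma$ has eigenpairs $(\lambda_j,\phi_j)$. We denote by $\bar g$ the average of kernel SGD on the same examples:
$$g^{(0)}=0,\qquad g^{(t+1)}=(1-\eta\lambda)g^{(t)}-\eta(g^{(t)}(x_t)-y_t)k(x_t,\cdot).$$

**The known upper bound.** Nitanda & Suzuki make four assumptions.

- **(A1)** $\|\sigma''\|_\infty<\infty$, $\|\sigma'\|_\infty\le2$ and $|\sigma(u)|\le1+|u|$.
- **(A2)** $|x|\le1$, $|y|\le1$ and $\gamma\in[0,1]$.
- **(A3)** $\|\Sigma^{-r}g\|<\infty$ for some $r\in[1/2,1]$.
- **(A4)** The $j$-th largest eigenvalue is $\Theta(j^{-\beta})$, where $\beta>1$.

Their Theorem B, in the limit $M\to\infty$, gives for admissible parameters with $0<\lambda\le\|\Sigma\|_{\rm op}$
$$\mathbb E\|\bar g-g\|^2\lesssim\lambda^{2r}+\frac{\lambda^{-1/\beta}}{T}+\frac1{\lambda\eta^2T^2}.\tag{3}$$
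Only the upper bound in (A4) is needed here.

## 3 Main Results: Optimal Widths

### 3.1 Bias of Parameter Averaging

**Assumption 1.**

- **(B1)** $\rho_X$ is uniform on $\mathbb S^{d-1}$ with $d\ge2$, and $\gamma\in(0,1]$. The label is $y=g(x)+\xi\in[-1,1]$, where $g\in\mathcal H$ and $\xi$ is symmetric, independent of $x$, and has variance $\varsigma^2>0$.
- **(B2)** (A1) holds and $\Sigma$ is injective. For some $\alpha\in(0,1/4)$, the map $w\mapsto h(w,\cdot)$ is $C^4$ with bounded derivatives from a neighborhood of $\{w_b\}$ into $\mathcal G=\Sigma^{1/2-\alpha}(L_2(\rho_X))$, normed by $\|\psi\|_{\mathcal G}=\|\Sigma^{\alpha-1/2}\psi\|$.

**Remark.** Under (B1) we take the $\phi_j$ to be spherical harmonics, with $\phi_0=1$. Condition (B2) says that the derivatives of a neuron are almost as regular as the functions in $\mathcal H$. We verify it for two families in Proposition 2.

The bias is built from temporal and spatial coefficients. Let $V(w)=\|F(w)\|^2$ and $\kappa=V(w_b)=k(x,x)\le12$. Define
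$$q=1-\eta\lambda,\quad L=\min\Big\{T,\frac1{\eta\lambda}\Big\},\quad \chi=\frac{\eta^2\varsigma^2}{4-2\eta\kappa},\quad \tau_t=\frac\chi M\sum_{s<t}q^s,\quad\tau'_t=\frac\chi M\,tq^{t-1}.\tag{4}$$
Summing geometric series, and comparing times $t\le L/4$ with times $t\ge L/2$ for the lower bound, gives
$$\mathrm{Var}(\tau)\asymp\frac{\chi^2L^3}{M^2T},\qquad|\mathrm{Cov}(\tau,\tau-\tau')|\le C_1\mathrm{Var}(\tau).\tag{5}$$
The constants are absolute, and we take $C_1\ge2$.

Next, define four fields on $\mathbb S^{d-1}$ by evaluating at $w_b$:
$$F_0=F,\qquad F_1=F'\nabla V,\qquad F_2=F''[\nabla V,\nabla V],\qquad F_3=(\nabla^2V)F.$$
For fields $\Phi,\Psi:\mathbb S^{d-1}\to\mathcal G^{d+2}$, put
$$[\Phi,\Psi]_j=\lambda_j^{-1}\,\mathbb E_b\big[\langle\Phi(b),\phi_j\rangle\cdot\langle\Psi(b),\phi_j\rangle\big],\qquad[\Phi,\Psi]_j^\perp=[\Phi,\Psi]_j-[\Phi,F_0]_j[F_0,\Psi]_j.$$
Note that $[F_0,F_0]_j=1$. The bias operator $\mathcal B$ is defined by
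$$\begin{gathered}A_j=[F_0,F_1]_j^2-\tfrac12[F_0,F_2]_j-[F_1,F_3]_j^\perp,\qquad B_j=[F_1,F_1]_j^\perp,\\ \mathcal B\phi_j=\big(\mathrm{Var}(\tau)A_j-\mathrm{Cov}(\tau,\tau-\tau')B_j\big)\phi_j.\end{gathered}\tag{6}$$
By (B2) and the Cauchy–Schwarz inequality, $B_j\ge0$ and $|A_j|+B_j\lesssim\lambda_j^{-2\alpha}$. Hence $\|\mathcal Bg\|\lesssim\mathrm{Var}(\tau)\|g\|_{\mathcal H}$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose (B1) and (B2) hold with $\alpha<1/C_0$, and let $K>0$. For all sufficiently large $M$, all $T\le M^{1-C_0\alpha}$, and all admissible $(\eta,\lambda)$ with $\eta\ge M^{-\alpha}$, with probability at least $1-M^{-K}$,*
$$\|g_{\bar\Theta}-\bar g-\mathcal Bg\|_\infty\le M^{-\alpha}\Big(T^{-1/2}+\frac{\eta^4L^3}{M^2T}\Big),\tag{7}$$
$$\|\bar f-\bar g\|_\infty\le M^{-\alpha}T^{-1/2}.\tag{8}$$
*How large $M$ must be depends only on $\sigma,d,\gamma,\alpha,K$ and a bound on $\|g\|_{\mathcal H}$.*

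The following examples satisfy the assumptions and have nonzero bias.

**Proposition 2.** *Let $\rho_X$ be uniform on the sphere, and fix $\gamma\in(0,1]$.*

1. *For every $d\ge2$ and $s>0$, the swish activation $\sigma(u)=u/(1+e^{-su})$ satisfies (B2) for every $\alpha$, and the upper bound in (A4) for every $\beta$. For all $s$ outside a discrete set, $A_0\ne0$ and $A_0\ne\frac32B_0$.*
2. *For every $\beta>20$, there are $d\in\{2,3\}$ and an activation with $|\sigma|\le4$ that satisfies (A1), (A4), (B2) with $\alpha=5/\beta$, and $A_0>C_1B_0$.*

### 3.2 Optimal Width

We begin with the hyperparameters in Corollary 1 of Nitanda & Suzuki.

**Corollary 1.** *Suppose (B1), (B2) with $\alpha<1/C_0$, (A3), and the upper bound in (A4) hold. Fix $\eta<1/24$, and let $\lambda=T^{-\beta/(2r\beta+1)}$. As $T\to\infty$ with $M\ge T^{1/(1-C_0\alpha)}$,*
$$T^{\frac{r\beta}{2r\beta+1}}\,\|g_{\bar\Theta}-g\|=(K_g+o(1))\Big(\frac{T^\mu}M\Big)^2+O_{\mathbb P}(1),\qquad\mu=\frac{(3-r)\beta-1}{4r\beta+2},$$
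*where $K_g=\frac{\chi^2}{2\eta^3}\big\|\sum_j(A_j-\frac32B_j)\langle g,\phi_j\rangle\phi_j\big\|$. In contrast, $T^{\frac{r\beta}{2r\beta+1}}\|\bar f-g\|=O_{\mathbb P}(1)$.*

If $K_g>0$, then among these widths the optimal rate is attained exactly when $M\gtrsim T^\mu$. In both examples of Proposition 2, $K_g>0$ for every target with nonzero mean. The critical width lies inside the covered range for swish whenever $(3-5r)\beta>3$. It does so for the second example whenever $r<3/5$ and $\beta$ is large.

A smaller learning rate weakens the drift, so one might hope to avoid the obstruction by tuning. The next result shows exactly how much tuning helps. Fix a nonzero symmetric noise law on $[-1/2,1/2]$. Call $M_0(T)$ a *sufficient width* if there are admissible $(\eta_T,\lambda_T)$ such that
$$\sup_{M\ge M_0(T)}\ \sup_{\|g\|_{\mathcal H}\le1/7}\mathbb E\|g_{\bar\Theta}-g\|^2=O\big(T^{-\beta/(\beta+1)}\big).$$
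This is the rate for $r=1/2$. The radius $1/7$ ensures that $|y|\le1$.

**Corollary 2.** *There is an absolute constant $\beta_0$ such that, for every $\beta\ge\beta_0$, the second example of Proposition 2 satisfies (A1)–(A4), and $M_0(T)$ is a sufficient width if and only if*
$$M_0(T)=\Omega\big(T^{\frac{5\beta-4}{4\beta+4}}\big).$$

Thus no version of the guarantee under (A1)–(A4) can have $M_0=T^m$ with a fixed exponent $m<5/4$.

### 3.3 Explicit Rate for a Smooth Approximation of ReLU

**Corollary 3.** *Suppose (B1) holds with a constant target $g\ne0$, and let $\sigma$ be swish with $s$ outside the discrete set in Proposition 2. Fix $\eta\le1/24$ and $\lambda=0$, and let $M\sim T^m$ with $m>1$. If $m<5/4$, then in probability*
$$T^{4m-4}\|g_{\bar\Theta}-g\|^2\longrightarrow\big(\chi^2A_0\|g\|/12\big)^2>0.$$
*If $m\ge5/4$, then $\|g_{\bar\Theta}-g\|^2=O_{\mathbb P}(T^{-1+\epsilon})$ for every $\epsilon>0$. The latter bound holds for $\bar f$ for every $m>1$.*

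At a given width, more data therefore become harmful after about $M^{4/5}$ steps, although the neurons have barely moved by then.

## 4 Conclusion

For rapidly decaying spectra, parameter averaging forces a width threshold close to $T^{5/4}$, and on our examples we found its exact order. Averaged predictions need only a nearly linear width. Our lower bound concerns the threshold above which all widths succeed, as in the original guarantee. We do not describe individual widths below $T^{1/(1-C_0\alpha)}$, and we have not optimized $\beta_0$. The threshold for slowly decaying spectra, including that of ReLU, is not determined here.

## References

- B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
- G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
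- D. Burkholder, B. Davis and R. Gundy. Integral inequalities for convex functions of operators on martingales. *Sixth Berkeley Symposium*, 1972.
- D. Cao, Z.-C. Guo and L. Shi. Generalization analysis of online stochastic gradient descent for overparameterized two-layer neural networks. arXiv:2407.07670, 2024.
- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
- L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.
- A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
- E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.
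- P. Friz, P. Gassiat and T. Lyons. Physical Brownian motion in a magnetic field as a rough path. *Trans. Amer. Math. Soc.*, 2015.
- P. Izmailov, D. Podoprikhin, T. Garipov, D. Vetrov and A. G. Wilson. Averaging weights leads to wider optima and better generalization. *UAI*, 2018.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- M. Nguyen and N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044, 2023.
- A. Nitanda and T. Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. *ICLR*, 2021. arXiv:2006.12297.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
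- A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NeurIPS*, 2017.
- T. Zhang, Z. Zhou, M. Wang, A. Han, W. Huang, T. Suzuki and J. Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.
- J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft and Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.

# Appendix

## A Proof Sketch of the Main Results

This section fixes notation and states three propositions. They are proved in Appendices B–D and combined in Appendix E.

### A.1 Conventions

Put
$$\delta=L/M,\qquad\delta'=\delta L/T,\qquad\varepsilon=\delta^{1/2}+L^{-1/4}.$$
We write $U\prec W$, or $U=O_\prec(W)$, if there is an absolute constant $C$ such that, for every $K$ and all large $M$, $|U|\le M^{C\alpha}W$ with probability at least $1-M^{-K}$. Such estimates survive union bounds over polynomially many indices. Constants, logarithms and $\eta^{-1}$ are $\prec1$.

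Only finitely many constants $C$ occur, and $C_0$ is chosen last. Since $\delta\le M^{-C_0\alpha}$, any quantity that is $\prec\delta+M^{-1/2}$ tends to zero.

A *window* is a set $I$ of at most $L$ consecutive times, and $\mathrm{TV}_I$ denotes total variation over $I$. We have $\eta\lambda\le1/L$ and $\sum_{s<T}q^s\le L$. By Abel summation, a bound on sums over all windows also holds, up to a constant, for discounted sums $\sum_{s<t}q^{t-1-s}(\cdot)$. We run one extra step so that increments are defined at time $T$.

**Martingales.** Let $\mathcal F_t$ be generated by the initialization and the examples before time $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We use two facts.

- **(M1)** If $u_t$ is $\mathcal F_{t+1}$-measurable and $\sum(u_t^2+\mathbb E_tu_t^2)\prec W^2$ with $W$ deterministic, then $\sum(u_t-\mathbb E_tu_t)\prec W$. This follows from the bound $\mathbb P(|N|\ge x,\ [N]+\langle N\rangle\le y)\le2e^{-x^2/2y}$ for square-integrable martingales $N$ (Bercu & Touati, 2008).
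- **(M2)** If $u_t\ge0$ and $\sum u_t\le W$ surely, with $W$ deterministic, then $\sum\mathbb E_tu_t\prec W$. This follows from $\|\sum\mathbb E_tu_t\|_{L^p}\le C_p\|\sum u_t\|_{L^p}$ for $1\le p<\infty$ (Burkholder et al., 1972).

**Truncation.** By (B2), $\sum_j\lambda_j^{2\alpha}=\mathbb E_b\|F(w_b)\|_{\mathcal G}^2<\infty$. Let $\mathcal J=\{j:\lambda_j\ge M^{-8}\}$, and let $\Pi$ be the projection onto these modes. The sum of $\phi_j(x)^2$ over a full degree does not depend on $x$. Therefore, for $j\in\mathcal J$ and $\|\psi\|_{\mathcal G}\le1$,
$$|\mathcal J|\prec1,\quad\|\phi_j\|_\infty\prec1,\quad\langle\psi,\phi_j\rangle\prec\lambda_j^{1/2},\quad\|\psi\|_\infty\lesssim1,\quad\|\psi-\Pi\psi\|_\infty\prec M^{-4}.\tag{9}$$

For a signed measure $X$, write $X(\psi)=\int\psi\,dX$, applied entrywise to arrays. Let $\|X\|_*$ be its norm in the dual of $\mathcal G$, and put $\Sigma X=\int k(x,\cdot)\,dX(x)$. Our measures have total variation $\prec M$. Discarding the modes outside $\mathcal J$ thus costs $O_\prec(M^{-3})$ per time step, and we do so without further comment.

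**Averages over neurons.** Call a field $\Phi$ *equivariant* if $\Phi(Ob)(Ox)=\mathrm{diag}(1,O,1)\Phi(b)(x)$ for all orthogonal $O$. Put $|\Phi|=\sup_b\|\Phi(b)\|_{\mathcal G}$.

For deterministic equivariant $\Phi$ and $\Psi$, the kernel $\mathbb E_b[\Phi(b)(x)\cdot\Psi(b)(x')]$ depends only on $x^\top x'$. Its eigenvalue on $\phi_j$ is $\lambda_j[\Phi,\Psi]_j$. Hoeffding's inequality in the Hilbert space $\mathcal G\otimes\mathcal G$ (Pinelis, 1994) gives, simultaneously for all $X$,
$$\Big\|\frac1n\sum_{i=1}^n\Phi(b_i)\cdot X(\Psi(b_i))-\sum_j[\Phi,\Psi]_j\lambda_jX(\phi_j)\phi_j\Big\|_{\mathcal G}\prec M^{-1/2}|\Phi||\Psi|\,\|X\|_*.\tag{10}$$
Also, $[\Phi,\Psi]_j\prec|\Phi||\Psi|$ for $j\in\mathcal J$.

### A.2 Dynamics of a Pair of Neurons

Let $r_t=f_t-g$ be the residual function, and let $e_t=r_t(x_t)-\xi_t$. All neurons are driven by the measures
$$X_0=0,\qquad X_{t+1}=qX_t+D_t,\qquad D_t(\psi)=-\eta e_t\psi(x_t).\tag{11}$$
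Their normalized coordinates are $z^j_t=\lambda_j^{1/2}X_t(\phi_j)$ and $\Delta^j_t=\lambda_j^{1/2}D_t(\phi_j)$.

Reverse the sign of the output weight of neuron $n+i$. The $i$-th pair then consists of two points $w^\pm_t$ that start at $w=w_{b_i}$ and satisfy
$$w^\pm_{t+1}-w=q(w^\pm_t-w)\pm M^{-1/2}D_t(F(w_t^\pm)).$$
Write $w_t^\pm=m_t\pm M^{-1/2}\theta_t$, suppressing $i$ where possible. While the neurons stay near their initial values, Taylor's formula gives
$$\theta_{t+1}=q\theta_t+D_t(F(m_t))+\tfrac1{2M}D_t(F''(m_t))[\theta_t,\theta_t]+O(|e_t||\theta_t|^3M^{-3/2}),\tag{12}$$
$$m_{t+1}-w=q(m_t-w)+\tfrac1MD_t(F'(m_t))\theta_t+O(|e_t||\theta_t|^3M^{-2}),\tag{13}$$
$$\Big\|f_t-\frac1n\sum_iF(m_{i,t})\cdot\theta_{i,t}\Big\|_{\mathcal G}\lesssim\frac1M\max_i|\theta_{i,t}|^3.\tag{14}$$
The last estimate also holds for $g_{\bar\Theta}$, with $\bar m_i$ and $\bar\theta_i$.

Define $R_t=f_t-\Sigma X_t$ and $\vartheta_t=\theta_t-X_t(F(m_t))$. Then (12) becomes
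$$\vartheta_{t+1}=q\vartheta_t-X_{t+1}\big(F(m_{t+1})-F(m_t)\big)+\tfrac1{2M}D_t(F''(m_t))[\theta_t,\theta_t]+O(|e_t||\theta_t|^3M^{-3/2}).\tag{15}$$

**Proposition A.** *The following estimates hold uniformly over times and pairs.*

1. *$e_t,\ \|X_t\|_*,\ \theta_t\prec1$ and $m_t-w,\ \vartheta_t\prec\delta$. The one-step increments of $m_t$ and $\vartheta_t$ are $\prec1/M$.*
2. *$\|R_t\|_{\mathcal G}\prec\delta+M^{-1/2}$, and $\sum_{t\in I}\langle r_t,\phi_j\rangle\prec\sqrt L$ for every window $I$ and every $j\in\mathcal J$.*
3. *$\|\bar f-\bar g\|_\infty\prec M^{-1/2}$.*

### A.3 Motion of the Midpoint and of the Gap

Define a deterministic path $p_t=p_t(b)$ by $p_0=w_b$ and
$$p_{t+1}-w_b=q(p_t-w_b)-\frac{\eta^2v_t}{4M}\nabla V(p_t),\qquad v_t=\frac{\varsigma^2}{1-\eta V(p_t)/2}.\tag{16}$$
Since $V$ is invariant under rotations of $b$, the number $v_t$ does not depend on $b$, and $F(p_t)$ is equivariant. Clearly $|p_t-w_b|\lesssim\delta$.

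Each increment of $p_t$ is $q$ times the preceding one, up to a relative error $O(1/M)$. As $T\le M$, it follows that
$$p_t=w_b-\tau_t\nabla V(w_b)+\tilde p_t,\qquad|\tilde p_{t+1}-\tilde p_t|\lesssim tq^t/M^2,\qquad|\tilde p_t|\lesssim\delta^2.\tag{17}$$

**Proposition B.** *We have $m_{i,t}-p_t(b_i)\prec\sqrt L/M$. Moreover, let $I$ be a window, and let $\omega_t\prec1$ be $\mathcal F_t$-measurable. Uniformly over $\psi,\psi'$ in the unit ball of $\mathcal G$, both*
$$\sum_{t\in I}\omega_t\Big(D_t(\psi)X_t(\psi')+\tfrac12\eta^2v_t\langle\psi,\psi'\rangle\Big)\quad\text{and}\quad\sum_{t\in I}\omega_t\Big(D_t(\psi)D_t(\psi')-\eta^2v_t\langle\psi,\psi'\rangle\Big)\tag{18}$$
*are $\prec\sqrt L+\mathrm{TV}_I(\omega)$.*

**Proposition C.** *With all fields evaluated at $b_i$,*
$$\theta_{i,t}=X_t(F_0-\tau_tF_1)+\frac\chi M\sum_{s<t}\big(q^{t-1}X_s(F_1)-q^{t-1-s}X_s(F_3)\big)+O_\prec(\delta\varepsilon).\tag{19}$$

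**Key idea.** By (14), $g_{\bar\Theta}-\bar f$ is essentially the average of $(F(\bar m)-F(m_t))\cdot\theta_t$. Proposition B makes the first factor deterministic, and Proposition C expands the second. The first-order term vanishes because $f_t$ tracks $g$. The second-order term is $\mathcal Bg$.

## B Proof of Proposition A

We first study kernel SGD with an adapted target. Note that $D_t=X_{t+1}-X_t+\eta\lambda X_t$. Whenever $\|X_t\|_*\prec1$, summation by parts therefore gives, for any sequence $\psi_t$ in $\mathcal G$ and any window $I$,
$$\sum_{t\in I}D_t(\psi_t)\prec\max_{t\in I}\|\psi_t\|_{\mathcal G}+\mathrm{TV}_I(\psi).\tag{20}$$

**Lemma A.** *Let $\psi_t$ be $\mathcal F_t$-measurable with $\|\psi_t\|_{\mathcal G}\lesssim1$, and let $\iota\in\{0,1\}$. Define $X_t$ by (11), but with $r_t=\Sigma X_t-\psi_t$ and $e_t=r_t(x_t)-\iota\xi_t$. Then $e_t\prec1$ and $\|X_t\|_*\prec1$. Also, $\sum_{t\in I}\langle r_t,\phi_j\rangle\prec\sqrt L$ for every window $I$ and every $j\in\mathcal J$.*

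*Proof.* **Bound the errors.** Define a self-adjoint operator on $\mathcal H$ by $U_t\zeta=q\zeta-\eta\zeta(x_t)k(x_t,\cdot)$. Admissibility gives $2q-\eta\kappa\ge1$, so
$$\|U_t\zeta\|_{\mathcal H}^2\le\|\zeta\|_{\mathcal H}^2-\eta\zeta(x_t)^2.\tag{21}$$
We have $\Sigma X_{t+1}=U_t\Sigma X_t+\eta\tilde y_tk(x_t,\cdot)$, where the labels $\tilde y_t=\psi_t(x_t)+\iota\xi_t$ are bounded.

Fix $t$. Set $x_i'=x_{t-1-i}$, $\zeta_0=k(x_t,\cdot)$ and $\zeta_{i+1}=U_{t-1-i}\zeta_i$. Unrolling the recursion gives
$$|e_t|\lesssim1+\sum_{i<t}|\zeta_i(x_i')|.\tag{22}$$
The right side depends only on the inputs, and $x_i'$ is independent of $\zeta_0,\dots,\zeta_i$. We work in this reversed filtration. By (21), $\sum_{i\ge S}\zeta_i(x_i')^2\le\|\zeta_S\|^2_{\mathcal H}/\eta$. Applying (M2) conditionally at time $S$ yields
$$\sum_{i\ge S}\|\zeta_i\|^2\prec\|\zeta_S\|^2_{\mathcal H}.\tag{23}$$

Let $\zeta_i^j=\lambda_j^{-1/2}\langle\zeta_i,\phi_j\rangle$. Then $\zeta^j_{i+1}-(q-\eta\lambda_j)\zeta_i^j$ is the centered version of $-\eta\lambda_j^{1/2}\zeta_i(x_i')\phi_j(x_i')$, and $0\le q-\eta\lambda_j\le1$. Hence (M1) and (23) give $\zeta_i^j\prec\lambda_j^{1/2}$ for $j\in\mathcal J$. The other modes contribute $O_\prec(M^{-6})$ to $\|\zeta_i\|_{\mathcal H}^2$. Therefore
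$$\|\zeta_i\|_{\mathcal H}^4\prec\sum_{j\in\mathcal J}(\zeta_i^j)^4+M^{-12}\prec\sum_j\lambda_j(\zeta_i^j)^2+M^{-12}=\|\zeta_i\|^2+M^{-12}.$$

Sum this over $S\le i<2S$, and use (23) and the monotonicity of $\|\zeta_i\|_{\mathcal H}$. For $a_S=S\|\zeta_S\|_{\mathcal H}^2$ we obtain $a_{2S}^2\le M^{C\alpha}(a_S+1)$. Since $a_1\le12$, induction gives $a_S\le2M^{C\alpha}$ for all dyadic $S$. Each dyadic range contributes at most $(a_S/\eta)^{1/2}$ to (22), so $e_t\prec1$. As (22) also gives $|e_t|\lesssim T$ surely, we have $\mathbb E_te_t^2\prec1$ as well.

**Bound the measure.** In the original filtration, $\mathbb E_t\Delta_t^j=-\eta\lambda_j^{1/2}\langle r_t,\phi_j\rangle$. Thus
$$z_{t+1}^j=(q-\eta\lambda_j)z_t^j+\eta\lambda_j^{1/2}\langle\psi_t,\phi_j\rangle+(\Delta_t^j-\mathbb E_t\Delta_t^j).$$
The middle term is $\prec\lambda_j$, and so are $(\Delta_t^j)^2$ and $\mathbb E_t(\Delta_t^j)^2$. Geometric summation and (M1) give $z_t^j\prec1$, whence $\|X_t\|_*\prec1$.

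**Bound the window sums.** By (20) and (M1), $\sum_I\mathbb E_t\Delta_t^j\prec1+\sqrt{\lambda_jL}$. Hence $\sum_I\langle r_t,\phi_j\rangle\prec\lambda_j^{-1/2}+\sqrt L$. By (9), the same sum is $\prec L\lambda_j^{1/2}$. Use the first bound when $\lambda_j\ge1/L$ and the second otherwise. ∎

*Proof of Proposition A.* Let $t_*$ be the first time at which $\|R_t\|_{\mathcal G}>1$. Up to time $t_*$, the measure $X_t$ coincides with that of Lemma A for $\psi_t=g-R_t1_{t<t_*}$ and $\iota=1$. We may therefore work on an event on which $|e_t|\le W$ for $t<t_*$ and $\|X_t\|_*\le W$ for $t\le t_*$, where $W=M^{C\alpha}$.

Let $c=1+\sup\|F\|_{\mathcal G}$, and suppose that $|\theta_s|\le cW$ for all $s\le t$, where $t<t_*$. Then (13) gives
$$|m_{s+1}-w|\lesssim W^2\delta,\qquad|m_{s+1}-m_s|\lesssim W^2/M\qquad(s\le t).$$
Next, (15) gives the same bounds for $\vartheta$, with $W^3$ in place of $W^2$. In particular $|\vartheta_{t+1}|\le1$, so $|\theta_{t+1}|\le cW$, and the neurons remain in the neighborhood of (B2). By induction, part 1 holds up to time $t_*$.

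Now (14) and (10), with $\Phi=\Psi=F_0$, give $\|R_t\|_{\mathcal G}\prec\delta+M^{-1/2}$ for $t\le t_*$. This is less than $1$, so $t_*$ is not reached. Parts 1 and 2 follow.

For part 3, let $X_t^\circ$ be the measure (11) of kernel SGD, so that $g^{(t)}=\Sigma X_t^\circ$. Let $W'=M^{C\alpha}(\delta+M^{-1/2})$ be the bound on $\|R_t\|_{\mathcal G}$. The process $(X_t-X_t^\circ)/W'$ is that of Lemma A with $\iota=0$ and $\psi_t=-R_t/W'$, where $\psi_t$ is set to zero once the bound fails. Its residual is $(f_t-g^{(t)})/W'$. Covering $\{0,\dots,T\}$ by $O(T/L)$ windows gives $\|\bar f-\bar g\|_\infty\prec W'/\sqrt L\prec M^{-1/2}$. ∎

## C Proof of Proposition B

Let $\varepsilon_1=M^{-1/2}+\max_{i,t}|m_{i,t}-p_t(b_i)|$. Write $u_t\approx u_t'$ if
$$\sum_{t\in I}\omega_t(u_t-u_t')\prec\sqrt L+\mathrm{TV}_I(\omega)+L\varepsilon_1$$
for all $I$ and $\omega$ as in the proposition. Call an adapted sequence *slow* if it is $\prec1$ and its increments are $\prec1/M$. Multiplication by a slow sequence preserves $\approx$. Throughout, $j,l\in\mathcal J$.

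**Decompose the residual.** Put $\lambda_{j,t}=\lambda_j[F(p_t),F(p_t)]_j$. The ratio $\lambda_{j,t}/\lambda_j=1+O_\prec(\delta)$ is slow.

Let $\varrho_t^j=\lambda_j^{-1/2}\langle r_t,\phi_j\rangle\prec1$, so that $\mathbb E_t\Delta_t^j=-\eta\lambda_j\varrho_t^j$. Insert $\theta_t=X_t(F(m_t))+\vartheta_t$ into (14). In the first part, replace $m_t$ by $p_t$ and apply (10). This gives
$$\varrho_t^j=\frac{\lambda_{j,t}}{\lambda_j}z_t^j+\lambda_j^{-1/2}\Big\langle\frac1n\sum_iF(m_{i,t})\cdot\vartheta_{i,t}-g,\ \phi_j\Big\rangle+O_\prec(\varepsilon_1).$$
The middle term is slow by Proposition A and (9). Hence (20) implies
$$\Delta_t^j\varrho_t^l\approx(\lambda_{l,t}/\lambda_l)\,\Delta_t^jz_t^l.\tag{24}$$

**Solve the Lyapunov equation.** Summing the increments of $z_t^jz_t^l$ by parts, and using $\eta\lambda\le1/L$, we get
$$\Delta_t^jz_t^l+\Delta_t^lz_t^j+\Delta_t^j\Delta_t^l\approx0.$$
The quantity $(\lambda_l\Delta_t^j\varrho_t^l-\lambda_j\Delta_t^l\varrho_t^j)/(\lambda_{j,t}+\lambda_{l,t})$ is a martingale difference of size $\prec1$. Set $\pi_t=\lambda_{j,t}/(\lambda_{j,t}+\lambda_{l,t})$, which is slow. Then (M1) and (24) give
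$$(1-\pi_t)\Delta_t^jz_t^l-\pi_t\Delta_t^lz_t^j\approx0.$$
Adding $\pi_t$ times the preceding relation gives the first of the two relations
$$\Delta_t^jz_t^l\approx-\pi_t\Delta_t^j\Delta_t^l,\qquad\Delta_t^j\Delta_t^l\approx\eta^2(\lambda_j\lambda_l)^{1/2}\langle\nu_t,\phi_j\phi_l\rangle,\tag{25}$$
where $\nu_t=\varsigma^2+r_t^2$. The second is (M1).

**Identify the variance.** By symmetry assume that $\lambda_l\le\lambda_j$. Then (M1), (24) and (25) yield
$$\langle r_t,\phi_j\rangle\langle r_t,\phi_l\rangle=-\frac1\eta\Big(\frac{\lambda_l}{\lambda_j}\Big)^{1/2}\mathbb E_t[\Delta_t^j]\,\varrho_t^l\approx\eta\,\frac{\lambda_{j,t}\lambda_{l,t}}{\lambda_{j,t}+\lambda_{l,t}}\langle\nu_t,\phi_j\phi_l\rangle.\tag{26}$$
Let $\Gamma_t$ be the symmetric integral operator with kernel
$$\sum_{j,l\in\mathcal J}\frac{\lambda_{j,t}\lambda_{l,t}}{\lambda_{j,t}+\lambda_{l,t}}(\phi_j\phi_l)(x)(\phi_j\phi_l)(x')=\int_0^\infty\Big(\sum_{j\in\mathcal J}\lambda_{j,t}e^{-u\lambda_{j,t}}\phi_j(x)\phi_j(x')\Big)^2du.$$
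This kernel is nonnegative, and $\Gamma_t1$ is the constant $\frac12\sum_{j\in\mathcal J}\lambda_{j,t}=\frac12V(p_t)+O_\prec(M^{-8})$. So $\eta\Gamma_t$ has norm at most $1/3$ on $L_\infty$, and it is slow in that norm.

Let $\psi_t$ be deterministic and slow in $L_\infty$. Multiplying (26) by $\langle\psi_t,\phi_j\phi_l\rangle$ and summing over $j,l$ gives
$$\langle(1-\eta\Gamma_t)\psi_t,\nu_t\rangle\approx\varsigma^2\langle\psi_t,1\rangle.$$
Choose $\psi_t=(1-\eta\Gamma_t)^{-1}(\phi_j\phi_l)$, which is slow by the resolvent identity. We obtain $\langle\nu_t,\phi_j\phi_l\rangle\approx v_t1_{j=l}$.

Since $\pi_t=1/2$ when $j=l$, (25) becomes
$$\Delta_t^j\Delta_t^l\approx\eta^2\lambda_jv_t1_{j=l},\qquad\Delta_t^jz_t^l\approx-\tfrac12\eta^2\lambda_jv_t1_{j=l}.$$
Expanding $\psi$ and $\psi'$ and using (9) proves the bounds on (18), with an additional error $L\varepsilon_1$.

**Close the estimate.** Unroll (13) and substitute $\theta_s=X_s(F(m_s))+\vartheta_s$. By (20), the part containing $\vartheta_s$ is $\prec1/M$. In the other part, replacing $m_s$ by $p_s$ costs $O_\prec(\delta\varepsilon_1)$.

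The functions $F(p_s)$ and $F'(p_s)$ are slow in $\mathcal G$, so Abel summation extends (18) to them. Using $\nabla V=2\int F'F\,d\rho_X$, we find
$$m_t-w=-\frac{\eta^2}{4M}\sum_{s<t}q^{t-1-s}v_s\nabla V(p_s)+O_\prec\Big(\frac{\sqrt L}M+\delta\varepsilon_1\Big).$$
The main term equals $p_t-w$. Since $M^{C\alpha}\delta\le1/2$ and $\delta M^{-1/2}\le\sqrt L/M$, we conclude that $\max|m_t-p_t|\prec\sqrt L/M$. Thus $L\varepsilon_1\prec\sqrt L$, which removes the additional error. ∎

## D Proof of Proposition C

In this section $F$, $V$ and their derivatives are evaluated at $w=w_{b_i}$. Proposition B and (17) give
$$M\eta\lambda(m_t-w)=-\chi(1-q^t)\nabla V+O_\prec(\varepsilon).$$
Substituting (13) into (15), we obtain
$$M(\vartheta_{t+1}-q\vartheta_t)=-\chi(1-q^t)X_{t+1}(F')\nabla V+\mathcal C(X_t,D_t)+O_\prec(\varepsilon),\tag{27}$$
where
$$\mathcal C(X,D)=-(X+D)(F')\,D(F')\,X(F)+\tfrac12D(F'')[X(F),X(F)].$$

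**Separate fresh noise.** Cut time into blocks of length $S=\lceil\sqrt L\rceil$. On each block, let $\tilde X_t,\tilde D_t,\tilde e_t$ be the process of Lemma A with $\psi_t=0$ and $\iota=1$. It uses the same examples and restarts from zero at the beginning of the block. Put $Z_t=X_t-\tilde X_t$ and $u_t=\Sigma Z_t-g$.

Within a block,
$$e_t-\tilde e_t=u_t(x_t)+R_t(x_t),\qquad u_{t+1}=U_tu_t-\eta\lambda g-\eta R_t(x_t)k(x_t,\cdot).$$
Since $\|u_t\|_{\mathcal H}\prec1$, inequality (21) gives
$$\eta u_t(x_t)^2\le\|u_t\|_{\mathcal H}^2-\|u_{t+1}\|_{\mathcal H}^2+O_\prec(\delta+L^{-1/2}).$$
The sum of $(e_t-\tilde e_t)^2$ over a block is therefore $\prec1+S\delta$. A window meets $O(\sqrt L)$ blocks, and $Z$ jumps by $O_\prec(1)$ between blocks. By the Cauchy–Schwarz inequality,
$$\sum_{t\in I}\|D_t-\tilde D_t\|_*\prec L\varepsilon,\qquad\mathrm{TV}_I(Z)\prec L\varepsilon.\tag{28}$$

**Evaluate the cubic sum.** Expand $\sum_I\mathcal C(\tilde X_t+Z_t,D_t)$ in coordinates, and group the terms by their number of factors $Z$. Every error below is $O_\prec(L\varepsilon)$.

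*No factor $Z$.* By (28), we may replace $D$ by $\tilde D$. Reversing the signs of all $\xi_t$ in a block reverses $(\tilde X,\tilde D)$. The block sums of any odd monomial in their coordinates are thus independent, symmetric, and $\prec S$. Hoeffding's inequality, conditionally on their absolute values, bounds the total by $O_\prec(L^{3/4})$. The same argument gives $\|\sum_I\tilde X_t\|_*\prec L^{3/4}$.

*Two factors $Z$.* The remaining factor is $D_t$, so these terms are negligible by (20) and (28).

*One factor $Z$.* By the preceding case, we may replace $\tilde X$ by $X$. Apply (18) with a coordinate of $Z_t$ as the weight, noting that $\eta^2v_t=4\chi+O(\delta)$. The summand becomes
$$2\chi\,Z_t(F')\!\int\! F'F\,d\rho_X-2\chi\Big(\int F'F'\,d\rho_X\Big)Z_t(F)-2\chi\!\int\! F''[F,Z_t(F)]\,d\rho_X.$$
This equals $\chi Z_t(F')\nabla V-\chi(\nabla^2V)Z_t(F)$, which is $\chi Z_t(F_1-F_3)$.

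Finally, the bound on $\sum_I\tilde X_t$ lets us replace $Z_t$ by $X_t$. In the first term of (27), summation by parts lets us replace $X_{t+1}$ by $X_t$. Hence, for every window,
$$\sum_{t\in I}\Big(M(\vartheta_{t+1}-q\vartheta_t)-\chi X_t(q^tF_1-F_3)\Big)\prec L\varepsilon.$$
Discounted summation identifies $\vartheta_t$ with the second term of (19), up to $O_\prec(\delta\varepsilon)$. By Proposition B and (17), $X_t(F(m_t))=X_t(F_0-\tau_tF_1)+O_\prec(\delta\varepsilon)$. ∎

## E Proof of Theorem 1

Let $N_t=F(\bar p)-F(p_t)$. This field is deterministic and equivariant. By (14) and Proposition B,
$$\Big\|g_{\bar\Theta}-\bar f-\mathrm{avg}\,\frac1n\sum_iN_t(b_i)\cdot\theta_{i,t}\Big\|_{\mathcal G}\prec M^{-1/2}.\tag{29}$$

**Expand the first factor.** Any sequence $u_t$ satisfies
$$\mathrm{avg}|u_t-\bar u|\le2\,\mathrm{avg}|u_t-u_T|\le\frac2{T+1}\sum_{s<T}(s+1)|u_{s+1}-u_s|.$$
With (4) and (17), this gives $\mathrm{avg}|\tau_t-\bar\tau|\lesssim\delta'$ and $\mathrm{avg}|\tilde p_t-\mathrm{avg}\,\tilde p|\lesssim\delta\delta'$.

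Expand $F$ around $\bar p$, where the linear term has time average zero. We obtain
$$\mathrm{avg}|N_t|\lesssim\delta',\qquad\mathrm{avg}\,|N_t-(\tau_t-\bar\tau)F_1|\lesssim\delta\delta',\qquad\big|\bar N+\tfrac12\mathrm{Var}(\tau)F_2\big|\lesssim\delta^2\delta'.\tag{30}$$
Also, $|N_t|\lesssim\delta$ and $|N_{t+1}-N_t|\lesssim1/M$.

**Expand the second factor.** Fix $j\in\mathcal J$ and drop it from the brackets. Put $g_j=\langle g,\phi_j\rangle$, $r_t^j=\langle r_t,\phi_j\rangle$ and $\ell_t=\lambda_jX_t(\phi_j)$. By Proposition A,
$$\ell_t=g_j+r_t^j+O_\prec(\delta+M^{-1/2}),$$
and window sums of $r_t^j$ are $\prec\sqrt L$.

Let $W_t=(\tau_t-\tau_t')F_1+\tau_tF_3$ and $\varepsilon_2=\delta\varepsilon+M^{-1/2}$. For a deterministic equivariant $\Phi$, (19) and (10) give
$$\Lambda_t(\Phi):=\frac1n\sum_i\langle\Phi(b_i),\phi_j\rangle\cdot\theta_{i,t}=[\Phi,F_0]\ell_t-\tau_t[\Phi,F_1]r_t^j-[\Phi,W_t]g_j+O_\prec(|\Phi|\varepsilon_2).$$
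Here we replaced $\ell_s$ by $g_j$ inside the sums of (19), using $q^{t-1}\lceil t/L\rceil\lesssim1$.

For $\Phi=F(p_t)=F_0-\tau_tF_1+O(\delta^2)$, the left side equals $g_j+r_t^j+O_\prec(M^{-1/2})$, by (14) and Proposition B. Solving for $\ell_t$ gives
$$\ell_t=\big(1+\tau_t[F_0,F_1]+[F_0,W_t]\big)g_j+\big(1+2\tau_t[F_0,F_1]\big)r_t^j+O_\prec(\varepsilon_2).$$
Substituting this back with $\Phi=N_t$, we get
$$\Lambda_t(N_t)=\Big([N_t,F_0]\big(1+\tau_t[F_0,F_1]\big)-[N_t,W_t]^\perp\Big)g_j+\omega_tr_t^j+O_\prec(|N_t|\varepsilon_2),$$
where $\omega_t=[N_t,F_0](1+2\tau_t[F_0,F_1])-\tau_t[N_t,F_1]$.

**Average over time.** We have $\omega_t\prec\delta$, with increments $\prec1/M$. Abel summation on each window gives $\mathrm{avg}(\omega_tr_t^j)\prec\delta/\sqrt L\le M^{-1/2}$.

Since $\tau_t,\tau_t'\lesssim\delta$, (30) shows that the coefficient of $g_j$ has time average
$$\mathrm{Var}(\tau)\Big([F_0,F_1]^2-\tfrac12[F_0,F_2]-[F_1,F_3]^\perp\Big)-\mathrm{Cov}(\tau,\tau-\tau')[F_1,F_1]^\perp+O_\prec(\delta^2\delta').$$
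The main term is the eigenvalue of $\mathcal B$ in (6).

The modes outside $\mathcal J$ contribute $O_\prec(M^{-4})$ in the uniform norm. For $g_{\bar\Theta}-\bar f$ this follows from (9), and for $\mathcal Bg$ it follows from $|A_j|+B_j\lesssim\lambda_j^{-2\alpha}$. Together with (29) and Proposition A, we have shown that
$$\|g_{\bar\Theta}-\bar g-\mathcal Bg\|_\infty\prec M^{-1/2}+\varepsilon\,\frac{L^3}{M^2T},\qquad\|\bar f-\bar g\|_\infty\prec M^{-1/2}.$$

Now $M^{-1/2}\le M^{-C_0\alpha/2}T^{-1/2}$. If $L\le\sqrt M$, then $L^3/(M^2T)\le1/M$. Otherwise $\varepsilon\le2M^{-C_0\alpha/8}$. Since $\eta^4\ge M^{-4\alpha}$, a sufficiently large $C_0$ gives (7) and (8). ∎

## F Eigenvalue Analysis: Proof of Proposition 2

Let $\varpi$ be the law of one coordinate of $x$, and let $n_k\asymp(1+k)^{d-2}$ be the number of harmonics of degree $k$. Let $P_k$ be the Gegenbauer polynomial normalized by $P_k(1)=1$. Then $|P_k|\le1$ on $[-1,1]$ and $\int P_k^2\,d\varpi=1/n_k$.

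Put $\hat\sigma_k=\int\sigma P_k\,d\varpi$ and $\hat\sigma_k'=\int\sigma'P_k\,d\varpi$. The eigenvalue of $\Sigma$ on degree $k$ is (Nitanda & Suzuki, 2021, Appendix E)
$$\hat\lambda_k=\hat\sigma_k^2+\gamma^2(\hat\sigma'_k)^2+\frac k{2k+d-2}(\hat\sigma'_{k-1})^2+\frac{k+d-2}{2k+d-2}(\hat\sigma'_{k+1})^2.\tag{31}$$
For $k=0$, the last two terms are replaced by $(\hat\sigma'_1)^2$. Lower bounds on $|\hat\sigma_k'|$ for odd $k$ thus give lower bounds on all eigenvalues.

**The linear activation.** Suppose that $\sigma(u)=\sigma_1u$ near $[-1,1]$, with $\sigma_1>0$. Then
$$\langle h(w,\cdot),1\rangle=\sigma_1\gamma ac,\qquad V(w)=\sigma_1^2\big((1+\gamma^2)a^2+|b|^2/d+\gamma^2c^2\big).$$
Consequently $\langle F_1,1\rangle=2\sigma_1^2(1+\gamma^2)\langle F_0,1\rangle$ and $F_2=0$, so
$$A_0=4\sigma_1^4(1+\gamma^2)^2,\qquad B_0=0.\tag{32}$$
Both $A_0$ and $B_0$ are continuous in $\sigma\in C^3[-1,1]$ wherever $\hat\lambda_0>0$.

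**Swish.** The partial fraction expansion of $\tanh$ gives
$$\sigma'(u)=\frac12+\frac4s\sum_{l\ge1}\frac{y_l^2\,u}{(u^2+y_l^2)^2},\qquad y_l=\frac{(2l-1)\pi}s.$$
For $k=2i+1$, write $P_k(u)=uQ(u^2)$. The polynomial $(Q(v)-Q(-Y))/(v+Y)$ has degree less than $i$ in $v$. Orthogonality therefore gives, for $Y>0$,
$$(-1)^i\int\frac{uP_k(u)}{u^2+Y}\,d\varpi=\frac1{|Q(-Y)|}\int\frac{P_k(u)^2}{u^2+Y}\,d\varpi.$$
The zeros of $Q$ are positive, so both factors on the right are nonincreasing in $Y$. Differentiating in $Y$, we get
$$(-1)^i\int\frac{uP_k(u)}{(u^2+Y)^2}\,d\varpi\ge\frac1{n_k(1+Y)^2|Q(-Y)|}.$$
All poles thus contribute to $\hat\sigma_k'$ with the same sign, and we may keep only the first.

Let $\mathsf R=y_1+\sqrt{1+y_1^2}$. Bernstein's bound for polynomials on ellipses gives $y_1|Q(-y_1^2)|=|P_k(\sqrt{-1}\,y_1)|\le\mathsf R^k$. By (31), $\hat\lambda_k\gtrsim(1+k)^{-2d}\mathsf R^{-2k}$.

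On the other hand, $\sigma$ is holomorphic inside the Bernstein ellipse with parameter $\mathsf R$. Fix $\mathsf R'\in(\mathsf R^{1-2\alpha},\mathsf R)$. For $w$ close enough to $\{w_b\}$, the functions $u\mapsto\sigma^{(l)}(|b|u+\gamma c)$ with $l\le5$ are uniformly bounded on the ellipse with parameter $\mathsf R'$.

By polynomial approximation, the degree-$k$ components of $h(w,\cdot)$ and of its first five $w$-derivatives have norm $O(\mathsf R'^{-k})$. These functions are therefore bounded in $\mathcal G$, which proves (B2). The convergence of $\sum_j\lambda_j^{2\alpha}$ for every $\alpha$ gives the upper bound in (A4) for every $\beta$.

Finally, $\hat\lambda_0\ge\gamma^2/4$, so $A_0$ and $B_0$ are real analytic in $s\in\mathbb R$. At $s=0$ we have $\sigma(u)=u/2$. By (32), $A_0(A_0-\frac32B_0)$ is not identically zero, so its zeros form a discrete set.

**Polynomial decay.** Choose $d\in\{2,3\}$ so that $p=(\beta(d-1)-d)/2$ is not an odd integer. This is possible because, if $d=2$ fails, then $\beta$ is an integer and $d=3$ gives $p=\beta-3/2$.

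Let $\sigma_0$ be smooth and equal to $u$ on $[-2,2]$, with $|\sigma_0|\le3$, $|\sigma_0'|\le1$ and $\sigma_0''$ bounded. Let $\varphi$ be smooth, compactly supported, and equal to $1$ on $[-2,2]$. Set
$$\sigma(u)=\sigma_0(u)+\epsilon\,\varphi(u)|u|^{p+1}.$$
For small $\epsilon>0$, (A1) holds and $|\sigma|\le4$. By (32) and continuity, $A_0>C_1B_0$.

Rodrigues' formula and analytic continuation in $p$ give the classical identity
$$\int_0^1u^pP_k(u)(1-u^2)^{\frac{d-3}2}du=\frac{\sqrt\pi\,2^{-p-1}\,\Gamma(\frac{d-1}2)\,\Gamma(p+1)}{\Gamma(\frac{p-k}2+1)\,\Gamma(\frac{p+k+d}2)}.$$
By the reflection formula, $\hat\sigma_k'$ is nonzero and of order $k^{-p-d/2}$ for odd $k$. It vanishes for even $k\ge2$, and $\hat\sigma_k=O(k^{-p-1-d/2})$. Hence $\hat\lambda_k\asymp(1+k)^{-2p-d}$. Counting multiplicities gives (A4) with exponent $(2p+d)/(d-1)=\beta$.

For $\alpha=5/\beta$, the space $\mathcal G$ is the Sobolev space of order $(2p+d)(\frac12-\alpha)\le p-4$. Since $\sigma\in C^{\lceil p\rceil}$, the map $w\mapsto h(w,\cdot)$ is $C^4$ into $C^{\lceil p\rceil-4}(\mathbb S^{d-1})\subset\mathcal G$. This proves (B2). ∎

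## G Proofs of the Corollaries

**Proof of Corollary 1.** Here $L=1/(\eta\lambda)\to\infty$ and $L/T\to0$. Geometric summation gives
$$\mathrm{Var}(\tau)\sim\frac{\chi^2L^3}{2M^2T},\qquad\mathrm{Cov}(\tau,\tau')\sim-\frac{\chi^2L^3}{4M^2T}.$$
Thus $\|\mathcal Bg\|=(K_g+o(1))/(\lambda^3M^2T)$. By (3), $\|\bar g-g\|=O_{\mathbb P}(\lambda^r)$. Apply Theorem 1 and divide by $\lambda^r\ge T^{-1/2}$, noting that $\lambda^{-3-r}/T=T^{2\mu}$. ∎

**Proof of Corollary 2.** Let $\alpha=5/\beta$ and $\mu'=(5\beta-4)/(4\beta+4)$. Choose $\beta_0>20$ so that $C_0\alpha\le1/9$ and $\mu'>9/8$ for all $\beta\ge\beta_0$. Put $\mathcal R=T^{-\beta/(\beta+1)}$ and $\Upsilon=\eta^4L^3/(M^2T)$.

We first convert (7) into a bound in expectation. The vector of output weights satisfies
$$\mathbf a_{t+1}=(q-\eta\,\mathbf s_t\mathbf s_t^\top)\mathbf a_t+\eta\lambda\mathbf a_0+\eta y_t\mathbf s_t,$$
where $\mathbf s_t$ is the vector of activations divided by $\sqrt M$. Since $|\mathbf s_t|\le4$, the matrix is a contraction. Hence $\|g_{\bar\Theta}\|_\infty\le4(T+1)\sqrt M$ surely, and (21) gives $\|\bar g\|_\infty\lesssim T$. For large $T$, $M\ge T^{9/8}$ and $\eta\ge M^{-\alpha}$, Theorem 1 with $K=10$ therefore implies
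$$\big(\mathbb E\|g_{\bar\Theta}-\bar g-\mathcal Bg\|^2\big)^{1/2}\le2M^{-\alpha}(T^{-1/2}+\Upsilon).\tag{33}$$

*Sufficiency.* For large $T$, take $\lambda=\mathcal R$ and $\eta=T^{-1/(\beta+1)}$. Then $L=T$, and (3) gives $\mathbb E\|\bar g-g\|^2\lesssim\mathcal R$. Moreover,
$$\|\mathcal Bg\|\lesssim\Upsilon=\mathcal R^{1/2}(T^{\mu'}/M)^2.$$
So (33) gives the required rate for all $M\gtrsim T^{\mu'}$.

*Necessity.* Suppose that $M_0$ is sufficient. Fix $T$ and let $M\to\infty$. By Theorem 1, $g_{\bar\Theta}\to\bar g$ in probability. Fatou's lemma gives $\mathbb E\|\bar g-g\|^2\lesssim\mathcal R$, uniformly over the ball of targets.

For $g=\lambda_j^{1/2}\phi_j/7$, we have $\mathbb E\bar g=c_jg$ with
$$c_j=\mathrm{avg}\ \eta\lambda_j\sum_{s<t}(q-\eta\lambda_j)^s\le\eta L\lambda_j.$$
By Jensen's inequality, $(1-c_j)^2\lambda_j\lesssim\mathcal R$. Using (A4), choose $\lambda_j\asymp\mathcal R$ with $\lambda_j/\mathcal R$ large enough to force $c_j\ge1/2$. Then $\eta L\gtrsim1/\mathcal R$. Since $L\le T$, it follows that
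$$\eta\gtrsim T^{-1/(\beta+1)},\qquad\Upsilon\ge\frac{(\eta L)^4}{M^2T^2}\gtrsim\mathcal R^{1/2}\Big(\frac{T^{\mu'}}M\Big)^2.$$

Now let $g$ be a fixed nonzero constant in the ball, and let $M$ be the least even integer that is at least $\max\{M_0,T^{9/8}\}$. Then $\eta\ge M^{-\alpha}$ for large $T$, so (33) applies. By (5) and $A_0>C_1B_0$, we have $\|\mathcal Bg\|\gtrsim\Upsilon$.

Both $g_{\bar\Theta}$ and $\bar g$ have mean squared error $O(\mathcal R)$, so (33) forces $\Upsilon\lesssim\mathcal R^{1/2}$. Thus $M\gtrsim T^{\mu'}$. Since $\mu'>9/8$, we conclude that $M_0\gtrsim T^{\mu'}$. ∎

**Proof of Corollary 3.** For $\lambda=0$ we have $L=T$ and $\tau_t=\tau_t'=\chi t/M$. Hence
$$\mathcal Bg=\frac{\chi^2T(T+2)}{12M^2}A_0\,g.$$
Lemma A with $\psi_t=g$ and $\iota=1$ gives $\|\bar g-g\|\prec T^{-1/2}$. For swish, $\alpha$ may be taken arbitrarily small, so all three statements follow from (7) and (8). ∎
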